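\documentclass[11pt]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{tikz}
\usepackage{hyperref}

\newcommand{\dtpw}{\mathsf{dtpw}}
\newcommand{\dppw}{\mathsf{dppw}}
\newcommand{\goal}{\operatorname{Goal}}
\newcommand{\M}{\mathcal{M}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}

\title{A short hardness proof for minimal witnessing subsystems\\ of acyclic Markov chains with low width}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A witnessing subsystem is a part of a Markov chain that reaches the goal with at least a prescribed probability.
Jantsch, Piribauer and Baier proved that deciding whether a witness of a given size exists is NP-hard for chains of directed path-partition width six, with probabilities encoded in binary.
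Their proof passes through several problems about matrix products and relies on rational approximations of rotations.
This paper gives a short, elementary reduction from subset sum.
The chain consists of two paths joined by optional states, and correctness is read off from the first three coefficients of one polynomial.
The reduction yields NP-hardness for every fixed directed path- or tree-partition width $w\geq 3$, and the chains it produces are acyclic.
\end{abstract}

\section{Introduction}

When a Markov chain reaches its goal with probability at least $\lambda$, a few of its states may already account for this fact.
Such a set of states forms a \emph{witnessing subsystem}, and the smaller it is, the more useful it is as an explanation (see~\cite{Jantsch2022} for a broad treatment).
The \emph{witness problem} asks whether there is one with at most $k$ states.
Funke, Jantsch and Baier~\cite{FJB2020} showed that it is NP-complete for acyclic chains and gave a polynomial-time algorithm for tree-shaped ones.

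Jantsch, Piribauer and Baier~\cite{JPB2021} then showed that being close to a tree does not help.
They introduced the \emph{directed tree-partition width} ($\dtpw$) and the \emph{directed path-partition width} ($\dppw$), and proved NP-hardness for chains in which both equal six~\cite[Theorem~12]{JPB2021}.
Theirs is the only earlier proof that we know of.
It encodes the partition problem as a product of plane rotations, which have to be approximated by rational ones~\cite{CDR1992}.
The matrices are lifted to dimension three to become nonnegative, and are then modified to have nearly equal entries.
Finally they are realized in a Markov chain, in which cycles with carefully tuned probabilities penalize the subsystems that do not represent a matrix product.

We keep their general plan: each input number gets one layer of the chain, and the threshold can be met only if a certain sum vanishes.
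The new ingredient is a gadget with three states per layer, in which the paths through at most two optional states produce the \emph{square} of that sum, with a negative sign.
The other tools are known.
Testing a subset sum by a square is a standard device in quadratic $0/1$ optimization, and our quadratic term is a relative of the half-products of Badics and Boros~\cite{BB1998}.
Storing several conditions in the digits of one number is familiar from Karp's reduction to knapsack~\cite{Karp1972}.
Weights are turned into probabilities by \emph{weight pushing}~\cite{MR2001}, a form of Doob's $h$-transform.

\medskip
\noindent\textbf{Contributions.}
\begin{itemize}
\item We reprove the hardness theorem of~\cite{JPB2021} without matrix problems, approximation or cycles (Section~\ref{sec:hardness}).
The only result used without proof is the NP-hardness of subset sum.
\item The same proof gives more.
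The witness problem, with numbers in binary, is NP-hard for \emph{acyclic} chains with $\dppw=\dtpw=w$, for every fixed $w\geq3$ (Theorem~\ref{thm:main}).
\end{itemize}

\section{Preliminaries}

The following notions are those of~\cite{JPB2021}.

\medskip
\noindent\textbf{Partitions and width.}
Let the vertices of a finite directed graph $G$ be partitioned into \emph{blocks}.
The \emph{quotient} has the blocks as vertices, and an edge from $B$ to $B'\neq B$ whenever some edge of $G$ leads from $B$ to $B'$.
We speak of a \emph{directed tree partition} if the quotient has all in-degrees at most one and becomes a tree when directions are ignored.
If all out-degrees are at most one as well, we speak of a \emph{directed path partition}.
The \emph{width} of a partition is the size of its largest block.
The least widths of partitions of these two kinds are $\dtpw(G)$ and $\dppw(G)$, respectively, so $\dtpw(G)\leq\dppw(G)$.

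\medskip
\noindent\textbf{Markov chains.}
A \emph{discrete-time Markov chain} (DTMC) $\M=(S,P,\iota)$ has a finite state set $S$, rational transition probabilities $P(s,s')\geq 0$ with $\sum_{s'}P(s,s')\leq1$, and rational initial probabilities $\iota(s)\geq 0$ with $\sum_s\iota(s)\leq1$.
It comes with a set $\goal$ of states without outgoing transitions.
Acyclicity and width of $\M$ refer to the graph on $S$ whose edges are the pairs with $P(s,s')>0$.

\medskip
\noindent\textbf{Witnessing subsystems.}
The subsystem \emph{induced} by $T\subseteq S$ is obtained by restricting $P$ and $\iota$ to $T$.
Its probability of reaching the goal, written $\Pr_T(\lozenge\goal)$, is the total probability of the paths of $\M$ that lead to $\goal$ and lie entirely in $T$.
It is a \emph{witness} for the threshold $\lambda$ if $\Pr_T(\lozenge\goal)\geq\lambda$.
In general a subsystem may also set further transition or initial probabilities to zero.
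This neither saves a state nor increases the probability, so it suffices to consider induced subsystems.

\section{Hardness of the witness problem for acyclic DTMCs of low width}
\label{sec:hardness}

Throughout, integers and the numerators and denominators of rationals are written in binary.

\begin{definition}[Witness problem]
Given a DTMC $\M=(S,P,\iota)$, a bound $k\in\mathbb N$ and a threshold $\lambda\in\mathbb Q$, decide whether some $T\subseteq S$ satisfies $|T|\leq k$ and $\Pr_T(\lozenge\goal)\geq\lambda$.
\end{definition}

Since $k$ limits how many states can be chosen, it is convenient to start from a version of subset sum that fixes the number of summands.

\begin{definition}[Zero-sum problem]
Given integers $u_1,\dots,u_n$, not necessarily distinct, and an integer $q$ with $1\leq q<n$, decide whether some $W\subseteq\{1,\dots,n\}$ satisfies $|W|=q$ and $u(W)=0$, where $u(W)=\sum_{i\in W}u_i$.
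\end{definition}

\subsection{Hardness of the zero-sum problem}

The \emph{subset sum} problem asks, for positive integers $s_1,\dots,s_r$ and $t$, whether some of the $s_i$ add up to $t$.
It is NP-complete (\cite{Karp1972}; see \cite[SP13]{GJ1979}).
Form the list consisting of $s_1,\dots,s_r$, the number $-t$, and $r$ zeros, and put $q=r+1$.
If $j$ of the $s_i$ add up to $t$, then together with $-t$ and $r-j$ zeros they give $q$ entries with sum zero.
Conversely, any $q$ entries include a nonzero one.
If their sum is zero, they must therefore include $-t$, and the positive ones among them add up to $t$.
This shows:

\begin{proposition}\label{prop:zerosum}
The zero-sum problem is NP-hard.
\end{proposition}

\subsection{Hardness of the witness problem}

Fix $w\geq3$, and let $u_1,\dots,u_n,q$ be an instance of the zero-sum problem.
We build a graph whose edge weights are polynomials in a variable $X$ with nonnegative integer coefficients.
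Afterwards we substitute a small number for $X$ and normalize the weights to probabilities.

\subsubsection{Structure of the reduction}

Put
\[
m=1+\max_i|u_i|,\qquad a_i=m+u_i,\qquad b_i=m-u_i .
\]
Then $a_i$ and $b_i$ are positive integers, and $a_i+b_i=2m$ for all $i$.
The graph $G$ has the vertex set
\[
S=R\cup\{c_1,\dots,c_n\},\qquad\text{where}\quad
R=\{d_1,\dots,d_{2w},\;x_0,\dots,x_n,\;y_0,\dots,y_n,\;g\},
\]
and three kinds of edges.
\begin{itemize}
\item \emph{Rails.} The edges of the following two paths, which together cover $R$, have weight $1$:
\[
d_1\to\dots\to d_{2w}\to x_0\to\dots\to x_n\to g,\qquad
d_1\to\dots\to d_{2w}\to y_0\to\dots\to y_n\to g .
\]
\item \emph{Connectors.} For $1\leq i\leq n$, the \emph{connector} $c_i$ is attached by four edges (Figure~\ref{fig:layer}):
\[
x_{i-1}\xrightarrow{\;a_iX+2m\,a_ib_iX^2\;}c_i,\qquad
y_{i-1}\xrightarrow{\;b_iX\;}c_i,\qquad
c_i\xrightarrow{\;b_i\;}x_i,\qquad
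c_i\xrightarrow{\;a_i\;}y_i .
\]
\item \emph{Padding.} There is an edge $d_i\to d_j$ of weight $X^3$ whenever $j\geq i+2$.
These edges serve only to make the width exactly $w$.
\end{itemize}

\begin{figure}[ht]
\centering
\begin{tikzpicture}[>=stealth,st/.style={circle,draw,minimum size=10mm,inner sep=0pt}]
\node[st] (x0) at (0,1.6) {$x_{i-1}$};
\node[st] (y0) at (0,-1.6) {$y_{i-1}$};
\node[st] (c) at (4.5,0) {$c_i$};
\node[st] (x1) at (8,1.6) {$x_i$};
\node[st] (y1) at (8,-1.6) {$y_i$};
\draw[->] (x0) -- node[above] {$1$} (x1);
\draw[->] (y0) -- node[below] {$1$} (y1);
\draw[->] (x0) -- node[below left] {$a_iX+2m\,a_ib_iX^2$} (c);
\draw[->] (y0) -- node[above left] {$b_iX$} (c);
\draw[->] (c) -- node[below right] {$b_i$} (x1);
\draw[->] (c) -- node[above right] {$a_i$} (y1);
\end{tikzpicture}
\caption{The gadget for $u_i$. The numbers $a_i$ and $b_i$ change sides between entering and leaving $c_i$.}
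\label{fig:layer}
\end{figure}

The graph is acyclic, and every vertex can reach $g$.
Its width is found by grouping the vertices into the layers $\{c_i,x_i,y_i\}$ and splitting the $d_j$ into two halves (see Appendix~\ref{app}).

\begin{lemma}\label{lem:width}
$\dppw(G)=\dtpw(G)=w$.
\end{lemma}

\subsubsection{Counting paths}

The weight of a path is the product of its edge weights.
For $T\subseteq S$, let $Z_T\in\mathbb N[X]$ be the sum of the weights of all paths from $d_1$ to $g$ that lie in $T$.
The reduction rests on the following computation.

\begin{lemma}\label{lem:count}
If $R\not\subseteq T$, then the constant coefficient of $Z_T$ is at most $1$.
If $T=R\cup\{c_i\mid i\in W\}$, then
\[
Z_T\;\equiv\;2+4m^2|W|\,X+4m^2\bigl(m^2|W|^2-u(W)^2\bigr)X^2\pmod{X^3}.
\]
\end{lemma}

\begin{proof}
The weights of the padding edges and of the edges into connectors are divisible by $X$.
So the constant coefficient of $Z_T$ is the number of rails contained in $T$, which gives the first claim.

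For the second claim we work modulo $X^3$.
Paths that use a padding edge or at least three connectors then have weight zero.
Any other path is determined by the connectors it visits and by the rail it follows before, between and after them.
\begin{itemize}
\item The paths without a connector are the two rails. They contribute $2$.
\item The paths whose only connector is $c_i$ contribute
\[
\underbrace{(a_iX+2m\,a_ib_iX^2+b_iX)}_{d_1\text{ to }c_i}\;
\underbrace{(b_i+a_i)}_{c_i\text{ to }g}
=4m^2X+4m^2a_ib_iX^2 .
\]
\item For the paths whose connectors are $c_i$ and $c_j$, with $i<j$, only the linear terms of the edges into $c_i$ and $c_j$ matter. These paths contribute
\[
\underbrace{(a_iX+b_iX)}_{d_1\text{ to }c_i}\;
\underbrace{(b_i\,a_jX+a_i\,b_jX)}_{c_i\text{ to }c_j}\;
\underbrace{(b_j+a_j)}_{c_j\text{ to }g}
=4m^2(a_ib_j+a_jb_i)X^2 .
\]
\end{itemize}
Sum over all $i$ and all pairs $i<j$ in $W$.
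The coefficient of $X$ is $4m^2|W|$, and that of $X^2$ is
\[
4m^2\sum_{i\in W}a_i\sum_{j\in W}b_j
=4m^2\bigl(m|W|+u(W)\bigr)\bigl(m|W|-u(W)\bigr).\qedhere
\]
\end{proof}

Thus the first three coefficients record whether the rails are present, how many numbers are chosen, and how far their sum is from zero.
Accordingly, we set
\[
k=|R|+q\qquad\text{and}\qquad \Theta=2+4m^2q\,X+4m^4q^2X^2 .
\]
Order polynomials lexicographically, beginning with the constant coefficient.
That is, $F\succeq F'$ means that $F=F'$ or that the nonzero coefficient of lowest degree in $F-F'$ is positive.

\begin{lemma}\label{lem:correct}
The zero-sum instance has a solution if and only if some $T\subseteq S$ satisfies $|T|\leq k$ and $Z_T\succeq\Theta$.
\end{lemma}

\begin{proof}
If $W$ is a solution, then $T=R\cup\{c_i\mid i\in W\}$ has $k$ elements.
By Lemma~\ref{lem:count}, $Z_T$ agrees with $\Theta$ up to degree two.
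Its remaining coefficients are nonnegative, so $Z_T\succeq\Theta$.

Conversely, let $|T|\leq k$ and $Z_T\succeq\Theta$, and compare coefficients using Lemma~\ref{lem:count}.
The constant coefficient of $Z_T$ is at least $2$.
Hence $T=R\cup\{c_i\mid i\in W\}$ for some $W$, and this coefficient equals $2$.
The coefficient of $X$ now gives $|W|\geq q$, while $|T|\leq k$ gives $|W|\leq q$.
So $|W|=q$, and the coefficients of $X$ agree too.
The coefficient of $X^2$ finally gives $u(W)^2\leq0$, so $W$ is a solution.
\end{proof}

\subsubsection{From weights to probabilities}

Let $N=1+Z_S(1)+\Theta(1)$.
All coefficients of $\Theta$ and of every $Z_T$ lie in $\{0,\dots,N-1\}$.
They are therefore the digits of the finite base-$N$ expansions of $\Theta(1/N)$ and $Z_T(1/N)$.
Such expansions compare lexicographically, so
\begin{equation}\label{eq:digits}
Z_T\succeq\Theta\iff Z_T(1/N)\geq\Theta(1/N).
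\end{equation}

Substitute $X=1/N$, and let $\omega(s,s')>0$ be the resulting weight of the edge $s\to s'$.
Let $h(s)>0$ be the total $\omega$-weight of the paths from $s$ to $g$ in $G$.
Thus $h(g)=1$, and $h(s)=\sum_{s\to s'}\omega(s,s')h(s')$ for $s\neq g$.
Define the DTMC $\M$ with underlying graph $G$, and the threshold $\lambda$, by
\[
\iota(d_1)=1,\qquad \goal=\{g\},\qquad
P(s,s')=\frac{\omega(s,s')\,h(s')}{h(s)},\qquad
\lambda=\frac{\Theta(1/N)}{h(d_1)} .
\]
By the recursion for $h$, the outgoing probabilities of every state $s\neq g$ sum to $1$.
Along a path from $d_1$ to $g$ the values of $h$ telescope, so the probability of the path is its $\omega$-weight divided by $h(d_1)$.
Hence $\Pr_T(\lozenge\goal)=Z_T(1/N)/h(d_1)$, and \eqref{eq:digits} becomes
\begin{equation}\label{eq:prob}
Z_T\succeq\Theta\iff \Pr\nolimits_T(\lozenge\goal)\geq\lambda .
\end{equation}
The threshold lies in $(0,1]$, since $q<n$ implies $Z_S\succeq\Theta$.
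A routine bound on the sizes of the numbers (see Appendix~\ref{app}) gives:

\begin{lemma}\label{lem:time}
The instance $(\M,k,\lambda)$ can be computed from $u_1,\dots,u_n,q$ in polynomial time.
\end{lemma}

By Lemma~\ref{lem:correct} and \eqref{eq:prob}, $\M$ has a witness for $\lambda$ with at most $k$ states exactly when the zero-sum instance has a solution.
With Proposition~\ref{prop:zerosum} and Lemmas~\ref{lem:width} and~\ref{lem:time}, we have proved the following theorem.
Its case $w=6$ contains \cite[Theorem~12]{JPB2021}.

\begin{theorem}\label{thm:main}
For every fixed $w\geq3$, the witness problem (with numbers in binary) is NP-hard for acyclic Markov chains with $\dppw=\dtpw=w$.
This holds even if there is a single initial state, there is a single goal state, and the outgoing probabilities of each non-goal state sum to $1$.
\end{theorem}

\section{Conclusion}

Two rails and one optional state per layer suffice to make the witness problem NP-hard.
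In particular, the hardness found in~\cite{JPB2021} needs neither cycles nor blocks of more than three states.
Like the original reduction, ours uses probabilities with exponentially large denominators.
It does not determine the complexity for chains of bounded width whose probabilities are written in unary.

\appendix

\section{Proofs for Section~\ref{sec:hardness}}\label{app}

\begin{proof}[Proof of Lemma~\ref{lem:width}]
Consider the blocks
\[
\{d_1,\dots,d_w\},\ \{d_{w+1},\dots,d_{2w}\},\ \{x_0,y_0\},\ \{c_1,x_1,y_1\},\ \dots,\ \{c_n,x_n,y_n\},\ \{g\}.
\]
Every edge stays in its block or leads to the next one, and consecutive blocks are joined by a rail edge.
As $w\geq3$, this gives $\dppw(G)\leq w$.

The $2w$ vertices $d_j$ are pairwise adjacent, and a tree has no triangle.
So in any directed tree partition they lie in at most two blocks, one of which has at least $w$ elements.
Hence $w\leq\dtpw(G)\leq\dppw(G)$.
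\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:time}]
Let $\ell=|S|=3n+2w+3$, and let $H_s\in\mathbb N[X]$ be the total weight of the paths from $s$ to $g$.
As $G$ is acyclic, it has at most $2^\ell$ paths, each with fewer than $\ell$ edges.
Every edge weight has degree at most $3$, and its value at $X=1$ is at most $2m+2m^3\leq4m^3$.
So $H_s$ has degree at most $3\ell$ and coefficients at most $(8m^3)^\ell$.
These polynomials thus have polynomial bit size, and they can be computed in reverse topological order with one multiplication and one addition per edge.
Polynomially many further operations on numbers of polynomial bit size give $N=1+H_{d_1}(1)+\Theta(1)$, the values $h(s)=H_s(1/N)$, and finally $P$ and $\lambda$.
\end{proof}

\end{document}
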